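# Exact Generalization and Risk Limits for Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-based generalization bounds for recurrent neural networks (RNNs) deteriorate with the sequence length $t$ once the recurrent matrix has spectral norm above one. We determine the true dependence on $t$ for vanilla tanh RNNs of any fixed size with generic weights, driven by independent inputs with a positive density. It is governed by the top Lyapunov exponent $\lambda$ of the driven network. If $\lambda<0$ throughout the class, the generalization error is $O(n^{-1/2})$ uniformly in $t$, however large the norms are. For either sign of $\lambda$, when the sample size $n$ is proportional to $t$, we compute the exact limits of the Rademacher complexity, the largest generalization gap, the training error of empirical risk minimization (ERM), and the minimax excess risk. For a class with $p$ recurrent and input weights, largest exponent $\lambda>0$, and readouts in a Frobenius ball, the minimax excess cross-entropy is $(1+o(1))\,p\lambda t/n$ when $n/t$ tends to a sufficiently large constant. The proofs show that the networks near a chaotic network behave like a random code with $e^{p\lambda t+o(t)}$ codewords.

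## 1. Introduction

A recurrent neural network reads a sequence one element at a time and reuses the same weights at every step. Its number of parameters does not depend on the sequence length $t$, but its capacity may. A basic question is how many training sequences $n$ are needed when $t$ is large.

Most existing answers are upper bounds in terms of norms of the weight matrices [1–4]. The best of them are essentially free of $t$ when the recurrent matrix $U$ is a contraction, and grow with $t$ otherwise. Cheng, Huang and Ma [1] study both the Rademacher complexity and the estimation error of ERM in this way. They interpret the threshold at norm one as a trade-off between generalization and expressive power, and they note that the spectral norm usually exceeds one in practice.

In that range, the bound of [2] for tanh networks is of order $\sqrt{t/n}$. Sample complexity lower bounds linear in $t$ are also known [5, 6], but they use specially designed networks with unrestricted weights and worst-case inputs. These results leave open which networks actually pay for long sequences, and how much they pay.

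We answer both questions for random inputs. The relevant quantity is the Lyapunov exponent $\lambda$, the typical exponential growth rate of a perturbation of the hidden state. It is at most $\log\|U\|_\sigma$, but it can be negative for arbitrarily large $\|U\|_\sigma$. Networks with $\lambda<0$ pay nothing for length. For networks with $\lambda>0$, each recurrent or input weight contributes $\lambda$ nats of capacity per time step.

The mechanism is as follows. Two networks whose weights differ by much less than $e^{-\lambda t}$ compute almost the same function. We prove that a difference of $e^{-\gamma t}$ with $\gamma<\lambda$, in any direction, makes their outputs asymptotically uncorrelated given the recent inputs. Nothing lies between these two scales at exponential order, so the statistical problem can be solved with its exact constants.

## 2. Contributions and related work

Our results are the following.

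- For classes with negative exponents, we prove generalization and ERM bounds that do not depend on $t$ (Theorems 1 and 3(a)).
- For any class of generic networks, any Lipschitz loss and any label distribution, we find the limits of the Rademacher complexity and the generalization gap as $n/t\to\alpha$ (Theorem 2).
- In the same regime, we find the training error of ERM and locate the estimator, without a Bernstein condition (Theorem 3(b)).
- We find the limiting minimax excess risk under the cross-entropy loss. Near a chaotic network, learning is all-or-nothing at an explicit value of $n/t$ (Theorem 4).
- We exhibit a stable and a chaotic network with identical singular values, so bounds in terms of Frobenius and spectral norms cannot recover these results (Proposition 1).

**Table 1.** Dependence on the sequence length for sigmoidal RNNs of fixed size.

| | Upper bound [2] | Lower bounds [5, 6] | This paper |
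|---|---|---|---|
| Inputs | bounded | worst case | i.i.d., positive density |
| Weights | norm ball | designed, unbounded | generic |
| Free of $t$ if | spectral norm below 1 | – | $\lambda<0$ |
| Otherwise | $\tilde O(\sqrt{t/n})$ | $n=\Omega(t)$ needed | exact limits in $n/t$ |

Wei and Ma [7] give bounds, polynomial in $t$, in terms of Jacobians on the training sample. Length-free bounds under uniform stability appear in [8]. Theorem 1 of [1] is stated with the rate $\log(n)/n$. By Khintchine's inequality, this rate is impossible for a class containing two loss functions that differ in $L_2$, so we do not use it or compare rates with it.

Lyapunov exponents of RNNs have long been studied by mean-field and numerical methods [9–11], and in connection with exploding gradients [12]. Chaotic maps were proposed as error-correcting codes in [13].

Our proofs borrow several ideas.

- Sample measures come from the theory of random dynamical systems [14]. Deriving mixing of two trajectories from a positive exponent and a drift condition follows [15–17].
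- The condition on the input matrix, and the arguments using poles and ranks, follow work on identifiability and accessibility [18, 19].
- Theorem 2 has the form of the ground state of a random energy model [20]. Its proof combines a second moment with concentration, as in [21].
- Theorem 4 uses threshold decoding [22] and the identity between cumulative Bayes risk and mutual information [23]. All-or-nothing transitions are known in sparse regression [24].

The new dynamical step is Lemma 3, which treats two different networks whose weights are exponentially close.

Section 3 studies the generalization error and Section 4 the estimation error. Section 5 compares the results with norm-based bounds, and Section 6 discusses their scope. The proofs are in the appendices.

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\sigma$ for the spectral norm, and $a^+=\max\{a,0\}$. Scalar functions act entrywise on vectors. The image of a measure $\pi$ under a map $F$ is $F_*\pi$, and $\mathrm{KL}$ denotes the Kullback–Leibler divergence. Positive constants $c,C$ may change from line to line. They may depend on the class, the loss and the input density, but never on $n$ or $t$.

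## 3. Generalization bounds of vanilla RNNs

### 3.1. Vanilla RNNs and the risk function

The hidden state lies in $Q=[-1,1]^d$ and evolves by
$$h_s=\tanh(Uh_{s-1}+Wx_s),\qquad x_s\in\mathbb R^{d_x}.\tag{1}$$
The output is $Vh_s\in\mathbb R^K$. The dimensions $d,d_x\ge1$ and $K\ge2$ are arbitrary and fixed. Put
$$\vartheta=(U,W)\in\mathbb R^p,\qquad p=d(d+d_x),\qquad\theta=(\vartheta,V).$$

An example is a pair $(X,z)$, where $X=(\dots,x_{-1},x_0)$ and $z\in\{1,\dots,K\}$. The label may depend on $X$ in any way. Let $F_k^\vartheta(h)$ be the state reached from $h$ after reading $x_{-k+1},\dots,x_0$. A network with sequence length $t$ computes $h_t^\vartheta=F_t^\vartheta(0)$.

For an i.i.d. sample $S=\{(X_i,z_i)\}_{i=1}^n$, the risk and the empirical risk are
$$\mathcal R_t(\theta)=\mathbb E\,\ell(Vh_t^\vartheta,z),\qquad\widehat{\mathcal R}_t(\theta)=\frac1n\sum_{i=1}^n\ell(Vh_t^\vartheta(X_i),z_i).$$

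### 3.2. Some assumptions

Call $\vartheta$ *regular* if

1. $U$ is invertible and has no zero entry;
2. the rows of $W$ are nonzero and pairwise distinct up to sign;
3. $U^{-1}W$ has no zero row.

The following assumptions hold throughout.

**Assumption 1.** The inputs $x_s$ are i.i.d. with a continuous, everywhere positive density, and $\mathbb Ee^{c_0\|x_s\|}<\infty$ for some $c_0>0$.

**Assumption 2.** The parameter set $\Theta$ is a finite union of compact convex sets with nonempty interiors, and $\vartheta$ is regular for every $\theta\in\Theta$.

**Assumption 3.** The loss $\ell(y,z)$ is Lipschitz in $y$.

**Remark:** Assumption 1 includes nondegenerate Gaussian inputs. The regular weights form an open set of full measure, so $\Theta$ can fill all but an arbitrarily small fraction of the Frobenius balls used in [1]. Our lower bounds also apply to every larger class, including those balls. Assumption 3 covers the cross-entropy, hinge and ramp losses.

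### 3.3. Related concepts and lemmas

With independent uniform signs $\epsilon_i$, the empirical Rademacher complexity of the loss class is
$$\mathfrak R_S(\mathcal F_{\ell,t})=\mathbb E_\epsilon\sup_{\theta\in\Theta}\frac1n\sum_{i=1}^n\epsilon_i\,\ell(Vh_t^\vartheta(X_i),z_i).$$

Recursion (1) is a Markov chain on $Q$. Its Jacobian over $m$ steps is
$$J_m=\frac{\partial h_m}{\partial h_0}=D_mU\cdots D_1U,\qquad D_s=\operatorname{diag}\big(\operatorname{sech}^2(Uh_{s-1}+Wx_s)\big).$$

**Lemma 1.** Let $\vartheta$ be regular.

(a) The chain has a unique stationary law $\pi$, which is absolutely continuous. The law of $h_m$ converges to $\pi$ in total variation, uniformly in $h_0\in Q$.

(b) The sequence $m^{-1}\mathbb E_\pi\log\|J_m\|_\sigma$ converges to its infimum $\lambda(\vartheta)\in\mathbb R$. Moreover, $m^{-1}\log\|J_m\|_\sigma\to\lambda(\vartheta)$ in probability, uniformly in $h_0$. The function $\lambda$ is upper semicontinuous.

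(c) For almost every $X$, the measures $(F_k^\vartheta)_*\pi$ converge weakly to a probability measure $\mu_X^\vartheta$.

We call the network *stable* if $\lambda(\vartheta)<0$ and *chaotic* if $\lambda(\vartheta)>0$, and we set $\lambda_\Theta=\max_\Theta\lambda$. The *sample measure* $\mu_X^\vartheta$ describes the uncertainty about the state that remains after a very long stretch of inputs has been observed.

The next two lemmas identify the scale at which weights become distinguishable.

**Lemma 2.** Let $\vartheta^*$ be regular, and let $\gamma>\lambda(\vartheta^*)$ with $\gamma\ne0$. There are $\kappa,C>0$ and a neighborhood of $\vartheta^*$ such that every subset $B$ of this neighborhood with diameter at most $\delta$ satisfies
$$\mathbb E\operatorname{diam}\{h_t^\vartheta:\vartheta\in B\}\le C\big(\delta e^{\gamma^+t}\big)^\kappa\qquad\text{for all }t.$$

**Lemma 3.** Let $\vartheta^*$ be regular, and let $\phi(X,z,h)$ be bounded, measurable, and continuous in $h$. Put $\bar\phi=\int\phi(X,z,h)\,\mu_X^{\vartheta^*}(dh)$.

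(a) As $t\to\infty$ and $\vartheta\to\vartheta^*$ jointly, $\mathbb E\phi(X,z,h_t^\vartheta)\to\mathbb E\bar\phi$.

(b) Let $0<\gamma<\lambda(\vartheta^*)$. As $t\to\infty$ and $\vartheta,\vartheta'\to\vartheta^*$ jointly, subject only to $\|\vartheta-\vartheta'\|\ge e^{-\gamma t}$,
$$\mathbb E\big[\phi(X,z,h_t^\vartheta)\,\phi(X,z,h_t^{\vartheta'})\big]\to\mathbb E\bar\phi^{\,2}.$$

(c) Suppose $\lambda(\vartheta^*)>0$. If $H,H'$ are independent draws from $\mu_X^{\vartheta^*}$ given $X$, then the law of $(H,H')$ is not singular with respect to Lebesgue measure.

### 3.4. The Rademacher complexity for stable networks

**Theorem 1.** Suppose $\lambda_\Theta<0$. There is a constant $C$ such that, for all $n$, $t$ and all label distributions,
$$\mathbb E\,\mathfrak R_S(\mathcal F_{\ell,t})\le C/\sqrt n.$$
Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\sup_{\theta\in\Theta}\big|\mathcal R_t(\theta)-\widehat{\mathcal R}_t(\theta)\big|\le C\sqrt{\log(2/\delta)/n}.$$

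### 3.5. The exact Rademacher complexity and generalization gap

For $\theta\in\Theta$, $\beta\in\mathbb R$ and $\alpha>0$, define
$$\mathcal R_\infty(\theta)=\mathbb E\int\ell(Vh,z)\,\mu_X^\vartheta(dh),\qquad\Lambda_\theta(\beta)=\mathbb E\log\int e^{\beta\{\mathcal R_\infty(\theta)-\ell(Vh,z)\}}\,\mu_X^\vartheta(dh),$$
$$G_\alpha(\theta)=\inf_{\beta>0}\frac1\beta\Big\{\frac{p\,\lambda(\vartheta)^+}{\alpha}+\Lambda_\theta(\beta)\Big\}.$$
Define $\widetilde G_\alpha(\theta)$ in the same way, with $\Lambda_\theta(\beta)$ replaced by $\{\Lambda_\theta(\beta)+\Lambda_\theta(-\beta)\}/2$.

**Theorem 2.** Let $t\to\infty$ and $n/t\to\alpha\in(0,\infty)$. Then $\mathcal R_t$ converges uniformly on $\Theta$ to the continuous function $\mathcal R_\infty$, and in probability
$$\sup_{\theta\in\Theta}\{\mathcal R_t(\theta)-\widehat{\mathcal R}_t(\theta)\}\to\max_\Theta G_\alpha,\qquad\mathfrak R_S(\mathcal F_{\ell,t})\to\max_\Theta\widetilde G_\alpha.$$

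**Remark for Theorem 2:** The function $\Lambda_\theta$ is convex, with $\Lambda_\theta(0)=\Lambda_\theta'(0)=0$ and
$$\Lambda_\theta''(0)=\Sigma(\theta):=\mathbb E\operatorname{Var}_{h\sim\mu_X^\vartheta}\ell(Vh,z).$$
Hence $G_\alpha(\theta)$ and $\widetilde G_\alpha(\theta)$ are positive exactly when $\lambda(\vartheta)>0$ and $\Sigma(\theta)>0$. In that case both are asymptotic to $\sqrt{2p\lambda(\vartheta)\Sigma(\theta)/\alpha}$ as $\alpha\to\infty$.

For the cross-entropy loss, $h\mapsto\ell(Vh,z)$ is analytic and nonconstant for every $z$ unless all rows of $V$ are equal. Lemma 3(c) then gives $\Sigma(\theta)>0$ at every chaotic $\vartheta$. So one such network in the class prevents uniform convergence at every finite $\alpha$. If instead $\lambda_\Theta\le0$, uniform convergence holds at every $\alpha>0$.

## 4. Estimation error bounds of vanilla RNNs

### 4.1. Empirical risk minimization

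Let $\theta_t^*$ minimize $\mathcal R_t$ over $\Theta$, and put $\mathcal E_t(\theta)=\mathcal R_t(\theta)-\mathcal R_t(\theta_t^*)$. As in [1], we allow an optimization error: $\hat\theta\in\Theta$ is any estimator with $\widehat{\mathcal R}_t(\hat\theta)\le\min_\Theta\widehat{\mathcal R}_t+\Delta$.

Write $\ell_\theta=\ell(Vh_t^\vartheta,z)$. The Bernstein condition is
$$\mathbb E(\ell_\theta-\ell_{\theta_t^*})^2\le A\,\mathcal E_t(\theta)\qquad\text{for all }\theta\in\Theta.\tag{2}$$
It follows from the condition used in [1]. For a well-specified cross-entropy model it holds with $A$ independent of $t$, because the log-likelihood ratios are bounded.

**Theorem 3.**

(a) Suppose $\lambda_\Theta<0$ and (2) holds. For all $t$ and $n\ge2$, with probability at least $1-\delta$,
$$\mathcal E_t(\hat\theta)\le2\Delta+C(1+A)\frac{\log(n/\delta)}n.$$

(b) Let $t\to\infty$, $n/t\to\alpha\in(0,\infty)$ and $\Delta\to0$. Let $\Theta_\alpha$ be the set of minimizers of $\mathcal R_\infty-G_\alpha$, which is nonempty and compact. For any $\lambda_\Theta$, and without (2), in probability
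$$\widehat{\mathcal R}_t(\hat\theta)\to\min_\Theta(\mathcal R_\infty-G_\alpha),\qquad\operatorname{dist}(\hat\theta,\Theta_\alpha)\to0.$$

(c) In (b), suppose that $\Theta=\Theta_0\times\{\|V\|\le B_V\}$ and $\lambda_\Theta>0$. Let $\ell$ be the cross-entropy loss, and let $z$ be uniform and independent of $X$. Then there is $c_\alpha>0$ such that $\mathbb P(\mathcal E_t(\hat\theta)\ge c_\alpha)\to1$.

**Remark:** Part (b) says that ERM minimizes the risk minus a bonus that only chaotic networks receive. In (c), the network with $V=0$ is exactly correct and (2) holds, yet ERM is inconsistent at every finite $\alpha$. Thus the hypothesis $\lambda_\Theta<0$ cannot be dropped from (a).

### 4.2. The minimax excess risk

Let $q$ be the softmax map. We now suppose that, given $X$, the label has law $q_t^\theta=q(Vh_t^\vartheta)$. The minimax excess cross-entropy is
$$\mathcal M_{n,t}(\Theta)=\inf_{\hat q}\sup_{\theta\in\Theta}\mathbb E_\theta\,\mathrm{KL}\big(q_t^\theta(X)\,\|\,\hat q(X)\big).$$
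Here $X$ is a fresh input, and $\hat q$ ranges over all predictors built from $S$, whether or not they are RNNs. Inputs older than $t$ steps act only as independent randomness in this model. By convexity of $\mathrm{KL}$, allowing $\hat q$ to use them does not change $\mathcal M_{n,t}$.

Define
$$\bar q_X^\theta=\int q(Vh)\,\mu_X^\vartheta(dh),\qquad I(\theta)=\mathbb E\int\mathrm{KL}\big(q(Vh)\,\|\,\bar q_X^\theta\big)\,\mu_X^\vartheta(dh).$$
Thus $I(\theta)$ is the information that one label carries about a state drawn from the sample measure. By Lemma 3(c), it is positive whenever $\vartheta$ is chaotic and the rows of $V$ are not all equal. With $\sup\emptyset=0$, put
$$\mathcal M(\alpha)=\sup\{I(\theta):\theta\in\Theta,\ \alpha I(\theta)<p\lambda(\vartheta)\}.$$
This function is nonincreasing, so it has at most countably many discontinuities.

**Theorem 4.** Let $t\to\infty$ and $n/t\to\alpha\in(0,\infty)$.

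(a) If $\mathcal M$ is continuous at $\alpha$, then $\mathcal M_{n,t}(\Theta)\to\mathcal M(\alpha)$.

(b) Let $\theta^*\in\Theta$ be chaotic with $I(\theta^*)>0$. Put
$$\alpha^*=\frac{p\,\lambda(\vartheta^*)}{I(\theta^*)},\qquad\Theta(r)=\{\theta\in\Theta:\|\theta-\theta^*\|\le r\}.$$
As $r\to0$, both $\liminf_t\mathcal M_{n,t}(\Theta(r))$ and $\limsup_t\mathcal M_{n,t}(\Theta(r))$ tend to $I(\theta^*)$ if $\alpha<\alpha^*$, and to $0$ if $\alpha>\alpha^*$.

**Remark:** In (b), the predictor $\bar q_X^{\theta^*}$ attains $I(\theta^*)$ without any data. So once the weights are known approximately, fewer than $\alpha^*t$ examples are asymptotically useless, and slightly more remove all of the excess risk.

**Corollary 1.** Suppose $\Theta=\Theta_0\times\{\|V\|\le B_V\}$, and put $\bar I(\vartheta)=\max_{\|V\|\le B_V}I(\vartheta,V)$. For every $\alpha\in(0,\infty)$,
$$\mathcal M_{n,t}(\Theta)\to\sup_{\vartheta\in\Theta_0}\min\Big\{\bar I(\vartheta),\frac{p\,\lambda(\vartheta)^+}\alpha\Big\}.$$
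In particular, if $\lambda_\Theta>0$, there is $\alpha_0<\infty$ such that, whenever $n/t\to\alpha\in[\alpha_0,\infty)$,
$$\mathcal M_{n,t}(\Theta)=(1+o(1))\,\frac{p\,\lambda_\Theta\,t}{n}.$$

## 5. Comparison with norm-based bounds

Both signs of $\lambda$ occur, and they occur at the same norms.

**Proposition 1.** Let $g\ge1$, and let $d=d_x\ge\max\{4,g^2\}$ be a power of two. Take standard Gaussian inputs and $W=gI_d$.

(a) If $U$ is $g/\sqrt d$ times a Hadamard matrix, then $\lambda\ge\frac12\log g-C_*$, where $C_*$ is an absolute constant.

(b) If $U=gO$, where $O$ is orthogonal, has no zero entry, and is close enough to $I_d$, then $\lambda<0$.

Both networks are regular, and in both, every singular value of $U$ and $W$ equals $g$. Take $g$ large and a common readout whose rows are not all equal, and consider small balls of equal radius around the two networks. Any bound expressed through Frobenius and spectral norms has the same value on the two balls. For the cross-entropy loss, the Rademacher complexity of the first ball stays bounded away from zero as $n/t\to\alpha$. That of the second is $O(n^{-1/2})$ in expectation, uniformly in $t$.

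## 6. Discussion

For random inputs, the boundary between length-free learning and learning that needs $n\propto t$ examples is $\lambda=0$. Beyond it, the capacity grows at rate $p\lambda$. This rate involves only the top exponent, whereas the dynamical entropy of the hidden state is given by the sum of the positive exponents [14].

The results have several limitations. The dimensions are fixed, the constants in Theorem 1 depend on the class, and we give no rate of convergence in Theorems 2 and 4. We use the full support of the inputs to saturate the units, so bounded or discrete inputs are not covered. At $\lambda_\Theta=0$ we show only that the sample complexity is $o(t)$. The optimal estimator searches a net of exponential size.

## Appendix A. Proofs of the dynamical lemmas

Fix a regular $\vartheta^*=(U,W)$. Where only distributions matter, we number the inputs $x_1,x_2,\dots$.

Call $v\in\mathbb R^{d_x}$ *admissible* if $w=Wv$ has nonzero entries with distinct absolute values and $U^{-1}w$ has no zero entry. Almost every $v$ is admissible. For such a $v$, let $\varsigma=\operatorname{sign}(w)\in Q$. We use three elementary facts.

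**(P)** For real $b_j$, the $3d$ functions $\tanh(b_j+w_jy)$, $\operatorname{sech}^2(b_j+w_jy)$ and $y\operatorname{sech}^2(b_j+w_jy)$ of $y$ are linearly independent over $\mathbb R$.

To see this, take a vanishing combination and the index $j$ occurring in it with the largest $|w_j|$. The nonreal point $(-b_j+i\pi/2)/w_j$ is a pole only of the terms with this index. The double pole forces the real affine coefficient of $\operatorname{sech}^2$ to vanish. The simple pole then forces the coefficient of $\tanh$ to vanish.

**(S)** Given a neighborhood of $\varsigma$, with positive probability one input maps all of $Q$ into it, simultaneously for all $\vartheta$ in a fixed small ball around $\vartheta^*$.

Any input within distance one of $yv$ does this when $y$ is large.

**(F)** Let $\Phi_0:\mathbb R^M\to\mathbb R^k$ be $C^1$ and have rank $k$ at $x^*$. There are a closed ball $B$ around $x^*$, a nonempty open set $O$ and a constant $C$ such that every $\Phi$ sufficiently $C^1$-close to $\Phi_0$ on $B$ satisfies
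$$C^{-1}\mathrm{Leb}|_O\le\Phi_*(\mathrm{Leb}|_B)\le C\,\mathrm{Leb}.$$

For the proof, append $M-k$ coordinate functions to make the derivative invertible. Then apply the inverse function theorem and change variables.

### A.1. A rank condition

For $\xi=(\dot h_0,\dot U,\dot W)$, let $\dot h_s$ be the derivative of $h_s$ with respect to the initial state and the weights, in the direction $\xi$. With $a_s=Uh_{s-1}+Wx_s$,
$$\dot a_s=U\dot h_{s-1}+\dot Uh_{s-1}+\dot Wx_s,\qquad\dot h_s=D_s\dot a_s.$$

**Lemma A.1.** Let $N=2d+2$. For every $h_0\in Q$ and $\xi\ne0$, the map $(x_1,\dots,x_N)\mapsto(h_N,\dot h_N)$ has rank $2d$ almost everywhere.

**Proof.** By analyticity, it suffices to find one point of full rank. Choose an admissible $v$ such that $\dot w=\dot Wv$ is nonzero if $\dot W\ne0$. Restrict to inputs $x_s=y_sv$.

We first show that, for $s\ge3$, no coordinate of $\dot a_s$ vanishes identically. We have
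$$\dot a_{s+1,i}=\sum_j\big\{U_{ij}\,\dot a_{s,j}\operatorname{sech}^2a_{s,j}+\dot U_{ij}\tanh a_{s,j}\big\}+\dot w_iy_{s+1},$$
where $a_s$ and $\dot a_s$ are affine in $y_s$. By (P) and $U_{ij}\ne0$, if one coordinate of $\dot a_s$ is not identically zero, then no coordinate of $\dot a_{s+1}$ is. If $\dot U\ne0$, then (P) gives $\dot a_2\not\equiv0$. If $\dot U=0$, then $\dot a_1=U\dot h_0+\dot wy_1\not\equiv0$. This proves the claim.

Let $T_s\subset\mathbb R^{2d}$ be the range of the derivative of $(y_1,\dots,y_s)\mapsto(a_s,\dot a_s)$. It does not depend on $y_s$. Let $r_s$ be its maximal dimension, which is attained almost everywhere.

Let $E_s$ be the Jacobian of $(a_s,\dot a_s)\mapsto(h_s,\dot h_s)$, and let $\mathbf U(h,\dot h)=(Uh,U\dot h+\dot Uh)$. Both are invertible, and
$$T_{s+1}=\mathbf UE_sT_s+\mathbb R\,(w,\dot w).$$
Put $(u,\dot u)=\mathbf U^{-1}(w,\dot w)$. Then $u=U^{-1}w$ has no zero entry, and the coordinates of $E_s^{-1}(u,\dot u)$ are
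$$u_j\cosh^2a_{s,j},\qquad u_j\dot a_{s,j}\sinh2a_{s,j}+\dot u_j\cosh^2a_{s,j}\qquad(1\le j\le d).$$

Fix $s\ge3$ and generic $y_1,\dots,y_{s-1}$, so that $\dim T_s=r_s$ and each $\dot a_{s,j}$ is a nonzero affine function of $y_s$. Consider a linear combination of the displayed functions of $y_s$, with coefficients $A_j$ and $B_j$. The coefficient of $e^{\pm2a_{s,j}}$ in it is
$$\tfrac14(A_ju_j+B_j\dot u_j)\pm\tfrac12B_ju_j\dot a_{s,j}.$$
The frequencies $\pm2w_j$ are distinct and nonzero. If the combination vanishes, both coefficients vanish, so $B_j=0$ and then $A_j=0$.

The vectors $E_s^{-1}(u,\dot u)$ therefore span $\mathbb R^{2d}$ as $y_s$ varies. If $r_s<2d$, one of them lies outside $T_s$, and $r_{s+1}=r_s+1$. Since $r_3\ge1$ and $r_s$ is nondecreasing, $r_N=2d$. ∎

### A.2. Proof of Lemma 1

(a) By Lemma A.1, the law of $h_N$ is absolutely continuous from every initial state. By (F), it dominates a fixed multiple of Lebesgue measure on a fixed open set whenever $h_0$ is near $\varsigma$. Together with (S), this is Doeblin's condition for $N+1$ steps, which gives (a).

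(b) We have $\|D_sU\|_\sigma\le\|U\|_\sigma$ and $\log\|(D_sU)^{-1}\|_\sigma\le C(1+\|x_s\|)$. The stationary chain is ergodic. Subadditivity and the Furstenberg–Kesten theorem [25] give the finite limit $\lambda$, with almost sure convergence when $h_0\sim\pi$.

For arbitrary $h_0$, choose $k$ so that the law of $h_k$ is close to $\pi$ in total variation. The first $k$ factors change $\log\|J_m\|_\sigma$ by at most $C\sum_{s\le k}(1+\|x_s\|)$. This proves uniform convergence in probability.

Bounded convergence and Jensen's inequality now give
$$e^\lambda=\lim_m\sup_{h_0}\mathbb E\|J_m\|_\sigma^{1/m}=\inf_m\sup_{h_0}\mathbb E\|J_m\|_\sigma^{1/m}.\tag{A.1}$$
The last expression is an infimum of continuous functions of the weights, so $\lambda$ is upper semicontinuous.

(c) For continuous $\varphi$, stationarity makes $\int\varphi\circ F_k\,d\pi$ a bounded martingale in $k$. Apply martingale convergence to a countable dense set of such $\varphi$. ∎

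### A.3. Proof of Lemma 2

By (A.1), fix $m$ with $\sup_{h_0}\mathbb E\|J_m\|_\sigma^\kappa<e^\gamma$, where $\kappa=1/m$. Let $L(h)$ be the supremum of $\|J_m\|_\sigma$ over initial states within $r$ of $h$ and weights within $r$ of $\vartheta^*$. By uniform continuity for each input sequence and bounded convergence, $\sup_h\mathbb EL(h)^\kappa\le e^\gamma$ for small $r$.

Let $B$ lie within $r$ of $\vartheta^*$, and fix $\vartheta_0\in B$. Let $\rho_s$ be the diameter of the set of states after $s$ steps, and put $Y_s=\min\{\rho_s,r\}^\kappa$. If $\rho_s\le r$, then
$$\rho_{s+m}\le L\rho_s+C\delta\sum_{j=1}^m(1+\|x_{s+j}\|),$$
where $L$ is evaluated at the current state of $\vartheta_0$ and uses the next $m$ inputs. Hence
$$\mathbb E[Y_{s+m}\mid x_1,\dots,x_s]\le e^\gamma Y_s+C\delta^\kappa.\tag{A.2}$$

If $\gamma>0$, then (A.2) holds trivially for $\rho_s>r$ as well. If $\gamma<0$, then (S) shows that $\rho_{s+m}\le r/2$ with conditional probability at least $c$. So (A.2) holds for all $\rho_s$ after $e^\gamma$ is replaced by a constant smaller than one.

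Since $\mathbb EY_s\le C\delta^\kappa$ for $s<m$, iteration gives $\mathbb EY_t\le C\delta^\kappa e^{\gamma^+t/m}$. Finally, $\rho_t\le CY_t$ because $Q$ is bounded. ∎

### A.4. Separation of trajectories

In this subsection, $\lambda=\lambda(\vartheta^*)>0$.

**Lemma A.2.** For $\gamma<\lambda$, we have $\mathbb P(\|\dot h_m\|\le e^{\gamma m})\to0$ uniformly over $h_0\in Q$ and $\|\xi\|=1$.

**Proof.** Fix $\eta>0$ and a pair $(h_0,\xi)$. By Lemma A.1, finitely many of the balls in (F) cover a set of inputs of probability at least $1-\eta$. The same balls serve all nearby pairs. By compactness, for every $(h_0,\xi)$ the law of $(h_N,\dot h_N)$ is the sum of a measure of mass at most $\eta$ and a measure with density at most $C_\eta$ on a fixed bounded set.

Write $\dot h_m=J\dot h_N+b$, where $J$ is the Jacobian from time $N$ to time $m$. For fixed $\xi$, both $J$ and $b$ depend only on $h_N$ and the later inputs. Given these, the set $\{y:\|Jy+b\|\le\varepsilon\|J\|_\sigma\}$ lies in a slab of width $2\varepsilon$. Fubini's theorem gives
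$$\mathbb P(\|\dot h_m\|\le\varepsilon\|J\|_\sigma)\le\eta+C_\eta'\varepsilon.$$
By Lemma 1(b), $\varepsilon\|J\|_\sigma>e^{\gamma m}$ with probability tending to one, uniformly. Let $m\to\infty$, then $\varepsilon\to0$, then $\eta\to0$. ∎

Now run two networks $\vartheta,\vartheta'$ on the same inputs from states $h_0,h_0'\in Q$. Put $\rho_s=\|(h_s-h_s',\vartheta-\vartheta')\|$.

**Lemma A.3.** For $0<\gamma<\lambda$, there are $\kappa,C>0$ such that, whenever $\vartheta,\vartheta'$ are close enough to $\vartheta^*$ and $\rho_0>0$,
$$\mathbb E\rho_t^{-\kappa}\le C(\rho_0e^{\gamma t})^{-\kappa}+C\qquad\text{for all }t.$$

**Proof.** Invertibility of $U$ and the bound $\operatorname{sech}^2a\ge e^{-2|a|}$ give $\rho_s\ge e^{-C_1(1+\|x_s\|)}\rho_{s-1}$. With $c_1=c_0/(2C_1)$, it follows that
$$(\rho_m/\rho_0)^{-c_1/m}\le\Xi_m:=\exp\Big\{\frac{c_0}{2m}\sum_{s\le m}(1+\|x_s\|)\Big\}.$$
Jensen's inequality gives $\sup_m\mathbb E\Xi_m^2<\infty$.

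Passing to infinitesimal differences, the same bound holds for $\|(\dot h_m,\dot U,\dot W)\|^{-c_1/m}$ when $\|\xi\|=1$. Apply Lemma A.2 with an exponent in $(\gamma,\lambda)$, and use Cauchy–Schwarz on the exceptional event. This gives an $m$ such that, with $\kappa=c_1/m$,
$$\sup_{h_0,\ \|\xi\|=1}\mathbb E\|(\dot h_m,\dot U,\dot W)\|^{-\kappa}<e^{-c_1\gamma}.\tag{A.3}$$

We claim that, for some $r>0$, $\mathbb E(\rho_m/\rho_0)^{-\kappa}\le e^{-c_1\gamma}$ whenever $\rho_0\le r$ and both weights lie within $r$ of $\vartheta^*$. Otherwise, take counterexamples with $r\to0$ along which $h_0$ and the normalized initial difference converge. For each input sequence, $\rho_m/\rho_0$ then converges to the norm in (A.3). Dominated convergence contradicts (A.3).

If $\rho_0>r$, then $\mathbb E\rho_m^{-\kappa}\le r^{-\kappa}\mathbb E\Xi_m$. Thus in all cases
$$\mathbb E\rho_m^{-\kappa}\le e^{-\kappa\gamma m}\rho_0^{-\kappa}+C.$$
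Iterate this inequality. The remaining steps, fewer than $m$, cost a constant factor. ∎

Let $P_2$ be the Markov kernel of an *unordered* pair of distinct states, both driven by the same inputs under $\vartheta^*$. The states remain distinct because each update is injective.

**Lemma A.4.** The kernel $P_2$ has a unique invariant law $\nu$, which is not singular with respect to Lebesgue measure. Moreover, $P_2^k(\{h,h'\},\cdot)\to\nu$ in total variation, uniformly on each set $\mathcal K=\{\|h-h'\|\ge\varepsilon\}$.

**Proof.** We first minorize $P_2^{N+2}$ on $\mathcal K$. Fix an admissible $v$. Let $j_0$ minimize $|w_j|$, let $\mathbf e$ be the $j_0$-th unit vector, and write $e_s=h_s'-h_s$.

*Step 1.* Put $b=Uh_0$ and $b'=Uh_0'\ne b$. Under the input $yv$,
$$(Ue_1)_{j_0}=\sum_jU_{j_0j}\{\tanh(b_j'+w_jy)-\tanh(b_j+w_jy)\}.$$
Among the indices with $b_j\ne b_j'$, the one with the largest $|w_j|$ contributes a pole that no other term cancels. So this function is not identically zero. By compactness, there is $\eta>0$ such that, from every point of $\mathcal K$, we have $|(Ue_1)_{j_0}|\ge\eta$ with probability at least $\eta$. Order the pair so that $(Ue_1)_{j_0}\ge\eta$. Such pairs form a compact set $\mathcal K'$.

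*Step 2.* Under a second input $yv$, we have $e_{2,j}=(Ue_1)_j\operatorname{sech}^2(w_jy+O(1))$. As $y\to\infty$, uniformly on $\mathcal K'$,
$$h_2\to\varsigma,\qquad\|e_2\|\to0,\qquad e_2/\|e_2\|\to\mathbf e.$$
Let $\mathcal O$ be any open neighborhood of $(\varsigma,\mathbf e)$. For all small $r>0$, the intermediate value theorem gives, from every point of $\mathcal K'$, an input for which $\|e_2\|=r$ and $(h_2,e_2/r)\in\mathcal O$. For fixed $r$, the event $(h_2,e_2/r)\in\mathcal O$ therefore has probability bounded below on $\mathcal K'$, by openness and compactness.

*Step 3.* On this event, consider the map from the next $N$ inputs to $(h_{N+2},e_{N+2}/r)$. If $\mathcal O$ and $r$ are small, it is $C^1$-close, on any fixed ball, to the map of Lemma A.1 with $h_0=\varsigma$ and $\xi=(\mathbf e,0,0)$. By (F), its law dominates a multiple of Lebesgue measure on a fixed open set. Hence $P_2^{N+2}\ge c\,\nu_0$ on $\mathcal K$ for an absolutely continuous law $\nu_0$.

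We now use Harris' theorem in the form of [26, Theorem 1.2]. Suppose that a kernel $P$ and a function $\mathcal V\ge0$ satisfy $P\mathcal V\le a\mathcal V+b$ with $a<1$. Suppose also that $P$ has a common minorization on $\{\mathcal V\le R\}$ for some $R>2b/(1-a)$. Then $P$ has a unique invariant law $\nu$, and $\|P^k(y,\cdot)-\nu\|_{TV}\le C\varrho^k(1+\mathcal V(y))$ for some $\varrho<1$.

Apply this to $P=P_2^m$, with $m\ge N+2$ large, and $\mathcal V=\|h-h'\|^{-\kappa}$. Lemma A.3 with $\vartheta=\vartheta'=\vartheta^*$ gives the drift condition. Uniqueness implies $\nu P_2=\nu$, so convergence holds along all times. Finally, $\nu=\nu P_2^{N+2}\ge c\,\nu(\mathcal K)\,\nu_0$, and $\nu(\mathcal K)>0$ for small $\varepsilon$. ∎

### A.5. Proof of Lemma 3

Write $F_k$ and $\mu_X$ for the objects at $\vartheta^*$. For (b), put
$$\psi(X,h,h')=\mathbb E[\phi(X,z,h)\phi(X,z,h')\mid X].$$
This is a bounded random element of the separable Banach space of symmetric continuous functions on $Q^2$. Its conditional expectations given the last $k$ inputs converge to it in mean supremum norm. It therefore suffices to prove
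$$\mathbb E\psi(X,h_t^\vartheta,h_t^{\vartheta'})\to\mathbb E\iint\psi\,d\mu_X\,d\mu_X$$
for bounded, symmetric, continuous $\psi$ that depend on only the last $k$ inputs. Put $\Psi(h,h')=\mathbb E\psi(X,F_kh,F_kh')$.

Fix $\eta>0$ and $l>k$. Apply Lemma A.3 with an exponent in $(\gamma,\lambda)$. For large $t$ it gives $\mathbb E\rho_{t-l}^{-\kappa}\le2C$, with $C$ independent of $l$. Since $\|\vartheta-\vartheta'\|\to0$, the two states at time $-l$ eventually lie in $\mathcal K=\{\|h-h'\|\ge\varepsilon\}$ with probability at least $1-\eta$. Here $\varepsilon$ depends on $\eta$ but not on $l$.

Replacing both weights by $\vartheta^*$ in the last $l$ steps changes the expectation by $o(1)$, by bounded convergence. The resulting expectation is that of $P_2^{l-k}\Psi$ at the pair of states at time $-l$. By Lemma A.4, it is within $O(\eta)$ of $\nu(\Psi)$ when $l$ is large. So the limit is $\nu(\Psi)$.

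To identify this limit, start the pair from $\pi\otimes\pi$, which gives no mass to the diagonal. With $\mu_l=(F_l)_*\pi$,
$$\nu(\Psi)=\lim_l(\pi\otimes\pi)P_2^{l-k}\Psi=\lim_l\mathbb E\iint\psi\,d\mu_l\,d\mu_l=\mathbb E\iint\psi\,d\mu_X\,d\mu_X.$$
This proves (b). Taking $k=0$ shows that $\{H,H'\}$ has law $\nu$, which proves (c).

Part (a) follows by the same argument for one trajectory, with Lemma 1(a) in place of Lemma A.4. That convergence is uniform on all of $Q$, so neither Lemma A.3 nor a sign condition on $\lambda$ is needed. ∎

## Appendix B. Proofs of Theorems 1–3

### B.1. Proofs of Theorems 1 and 3(a)

Apply Lemma 2 with $\gamma<0$ at every point of $\Theta$, and take a finite subcover. For $0<u\le1/2$, this partitions $\Theta$ into at most $u^{-C}$ cells, on each of which the oscillation of $\ell_\theta$ has expectation at most $u$. The losses are uniformly bounded. Hence the $L_2$ bracketing numbers $N_{[\,]}(u)$ of $\{\ell_\theta\}$ and of $\{\epsilon\ell_\theta\}$ are polynomial in $1/u$, uniformly in $t$ and in the label distribution.

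For a class bounded by one, [27, Theorem 2.14.2] bounds the expected uniform deviation of empirical means by
$$\frac C{\sqrt n}\int_0^1\sqrt{1+\log N_{[\,]}(u)}\,du.$$
This and McDiarmid's inequality prove Theorem 1.

For Theorem 3(a), take $u=1/n$. For each cell $B$, put $\zeta_B=\inf_{\theta\in B}(\ell_\theta-\ell_{\theta_t^*})$. For $\theta\in B$,
$$\mathbb E\zeta_B\ge\mathcal E_t(\theta)-1/n,\qquad\mathbb E\zeta_B^2\le2A\,\mathcal E_t(\theta)+C/n.$$
Bernstein's inequality and a union bound show that, with probability at least $1-\delta$, for all $B$ and $\theta\in B$,
$$\widehat{\mathcal R}_t(\theta)-\widehat{\mathcal R}_t(\theta_t^*)\ge\frac1n\sum_i\zeta_B(X_i,z_i)\ge\frac12\mathcal E_t(\theta)-C(1+A)\frac{\log(n/\delta)}n.$$
The left side is at most $\Delta$ at $\hat\theta$. ∎

### B.2. The supremum of an empirical average

Given $\theta^*\in\Theta$ and $\gamma>0$, a *codebook* $\mathcal C$ is a maximal subset of $\{\theta\in\Theta:\|\theta-\theta^*\|\le1/t\}$ whose $\vartheta$-components are pairwise at least $e^{-\gamma t}$ apart. By Assumption 2, the ambient set has volume at least $ct^{-p-Kd}$. Comparing volumes gives
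$$\log|\mathcal C|=p\gamma t+o(t).\tag{B.1}$$

Let $g(\theta,h,z)$ be continuous in $(\theta,h)$, with $z$ in any finite set. Define
$$\widehat g(\theta)=\frac1n\sum_ig(\theta,h_t^\vartheta(X_i),z_i),\qquad\Gamma(\theta)=\inf_{\beta>0}\frac1\beta\Big\{\frac{p\lambda(\vartheta)^+}\alpha+\mathbb E\log\int e^{\beta g(\theta,h,z)}\mu_X^\vartheta(dh)\Big\}.$$

**Lemma B.1.** Let $t\to\infty$ and $n/t\to\alpha$. Fix $\theta^*\in\Theta$ and $\eta>0$.

(a) Some neighborhood $\mathcal N$ of $\theta^*$ in $\Theta$ satisfies $\mathbb P(\sup_{\mathcal N}\widehat g\le\Gamma(\theta^*)+\eta)\to1$.

(b) Every neighborhood $\mathcal N$ of $\theta^*$ in $\Theta$ satisfies $\mathbb P(\sup_{\mathcal N}\widehat g\ge\Gamma(\theta^*)-\eta)\to1$.

**Proof.** Write $\lambda$, $\mu_X$ and $\Gamma$ for the values at $\theta^*$. For $\beta>0$, put
$$Z=\int e^{\beta g(\theta^*,h,z)}\mu_X(dh),\qquad\Lambda(\beta)=\mathbb E\log Z,\qquad\phi=e^{\beta g(\theta^*,h,z)}/Z.$$
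Then $\bar\phi=1$.

(a) Choose $\beta$, $\gamma>\lambda^+$ and $\varepsilon>0$ with
$$\{p\gamma/\alpha+\Lambda(\beta)+3\varepsilon\}/\beta<\Gamma+\eta.$$
Split $\mathcal N$ into at most $Ce^{p\gamma t}$ cells $B$ whose $\vartheta$-diameter is at most $e^{-\gamma t}$. Let $g_B=\sup_{\theta\in B}g(\theta,h_t^\vartheta,z)$.

By Lemma 2 with an exponent in $(\lambda^+,\gamma)$, the expected diameter of the states in a cell tends to zero. Uniform continuity of $g$ and Lemma 3(a) then give $\mathbb E[e^{\beta g_B}/Z]\le e^\varepsilon$ for all cells, when $\mathcal N$ is small and $t$ is large.

By Markov's inequality and a union bound, with probability at least $1-Ce^{-n\varepsilon}$, every cell satisfies
$$\beta\sum_ig_B(X_i,z_i)\le\sum_i\log Z(X_i,z_i)+p\gamma t+2n\varepsilon.$$
The law of large numbers completes (a).

(b) If $\lambda\le0$, convexity gives $\Gamma=\Lambda'(0)$. Lemma 3(a) and Chebyshev's inequality then give $\widehat g(\theta^*)\to\Gamma$.

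Suppose $\lambda>0$. Put $R=p\lambda/\alpha$ and $\mathcal S(\beta)=\beta\Lambda'(\beta)-\Lambda(\beta)$. The function $\mathcal S$ is continuous and nondecreasing, with $\mathcal S(0)=0$, and
$$\Gamma\le\Lambda'(\beta)+\{R-\mathcal S(\beta)\}/\beta.$$
The last term tends to zero as $\beta$ increases to $\sup\{\beta:\mathcal S(\beta)<R\}\in(0,\infty]$. So we can fix $\beta$ with $\mathcal S(\beta)<R$ and $\Lambda'(\beta)\ge\Gamma-\eta/2$. Choose $\gamma<\lambda$ and $\varepsilon<\eta/8$ with $\mathcal S(\beta)+2\varepsilon<p\gamma/\alpha$, and take a codebook $\mathcal C$.

For $\theta\in\mathcal C$, let $L_\theta=\prod_i\phi(X_i,z_i,h_t^\vartheta(X_i))$. By Lemma 3, uniformly over distinct codewords,
$$\mathbb EL_\theta=e^{o(n)},\qquad\mathbb EL_\theta L_{\theta'}=e^{o(n)}.$$

Under the probability measure with density $L_\theta/\mathbb EL_\theta$, the examples are still i.i.d. By Lemma 3(a), the means of the bounded variables $g$ and $\log\phi$ under this measure tend to $\Lambda'(\beta)$ and $\mathcal S(\beta)$. Hence the event
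$$E_\theta=\big\{\widehat g(\theta)\ge\Lambda'(\beta)-\varepsilon,\ \ L_\theta\le e^{n(\mathcal S(\beta)+\varepsilon)}\big\}$$
has probability tending to one under this measure, uniformly in $\theta\in\mathcal C$.

For $Y=\sum_{\theta\in\mathcal C}L_\theta\mathbf 1_{E_\theta}$, (B.1) now gives
$$\mathbb EY=|\mathcal C|e^{o(n)},\qquad\mathbb EY^2\le|\mathcal C|^2e^{o(n)}+|\mathcal C|e^{n(\mathcal S(\beta)+\varepsilon)+o(n)}\le|\mathcal C|^2e^{o(n)}.$$
Thus $\mathbb P(Y>0)\ge e^{-o(n)}$. In particular, $M=\max_{\mathcal C}\widehat g$ is at least $\Lambda'(\beta)-\varepsilon$ with probability at least $e^{-o(n)}$.

McDiarmid's inequality gives $\mathbb P(|M-\mathbb EM|\ge\varepsilon)\le2e^{-c\varepsilon^2n}$. Therefore $\mathbb EM\ge\Lambda'(\beta)-2\varepsilon$ for large $n$, and $M\ge\Lambda'(\beta)-3\varepsilon$ with probability tending to one. Since $\mathcal C\subset\mathcal N$ for large $t$, this proves (b). ∎

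### B.3. Proofs of Theorems 2, 3(b) and 3(c)

Applying Lemma B.1(b) at interior points of the neighborhood from (a) shows that $\Gamma$ is upper semicontinuous. Finite covers then give
$$\sup_\Theta\widehat g=\max_\Theta\Gamma+o_P(1),\qquad\sup_{\mathcal K}\widehat g\le\max_{\mathcal K}\Gamma+o_P(1)\quad\text{for compact }\mathcal K\subset\Theta.\tag{B.2}$$

**Theorem 2.** By Lemma 3(a), $\mathcal R_t(\theta)\to\mathcal R_\infty(\theta^*)$ as $t\to\infty$ and $\theta\to\theta^*$ jointly. On a compact set, this implies that $\mathcal R_\infty$ is continuous and that the convergence is uniform.

For the generalization gap, apply (B.2) to $g=\mathcal R_\infty(\theta)-\ell(Vh,z)$, for which $\Gamma=G_\alpha$. For the Rademacher complexity, use the enlarged label $(z,\epsilon)$ and $g=\epsilon\ell(Vh,z)$, for which $\Gamma=\widetilde G_\alpha$. The supremum is bounded, so it converges in $L_1$, and so does its conditional expectation given $S$.

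**Theorem 3(b).** Take $g=-\ell$, so that $\Gamma=G_\alpha-\mathcal R_\infty$. The first part of (B.2) gives the training error. For any $\varepsilon>0$, the second part excludes $\hat\theta$ from $\mathcal K=\{\theta:\operatorname{dist}(\theta,\Theta_\alpha)\ge\varepsilon\}$ with probability tending to one, because $\max_{\mathcal K}\Gamma<\max_\Theta\Gamma$.

**Theorem 3(c).** The optimal risk is $\log K$. Fix a chaotic $\vartheta\in\Theta_0$ and a matrix $V_0$ whose rows are not all equal. As $s\downarrow0$, uniformly in $h$ and $z$,
$$\ell(sV_0h,z)=\log K+s\,\ell_1(h,z)+O(s^2),\qquad\ell_1(h,z)=\frac1K\sum_k(V_0h)_k-(V_0h)_z.$$
Since $\ell_1$ averages to zero over $z$, we have $\mathcal R_\infty(\vartheta,sV_0)=\log K+O(s^2)$.

As a functional of the loss, $G_\alpha$ is unchanged by adding a constant, positively homogeneous, and 2-Lipschitz in the supremum norm. Its value at $\ell_1$ is positive by Lemma 3(c). Hence $G_\alpha(\vartheta,sV_0)\ge cs$ for small $s$, and $\min_\Theta(\mathcal R_\infty-G_\alpha)<\log K$.

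If all rows of $V$ are equal, then $\mathcal R_\infty-G_\alpha=\log K$. So no point of $\Theta_\alpha$ has such a readout. Since $\pi$ is absolutely continuous, $\mathcal R_\infty>\log K$ on the compact set $\Theta_\alpha$. Part (b) and the uniform convergence of $\mathcal R_t$ complete the proof. ∎

## Appendix C. Proof of Theorem 4

Fix $\theta^*\in\Theta$, and write $I$, $\lambda$ and $\bar q$ for the quantities at $\theta^*$. All class probabilities below are bounded away from zero by a constant depending only on $\Theta$.

By Lemma 3(a), as $t\to\infty$ and $\theta\to\theta^*$,
$$\mathbb E\,\mathrm{KL}(q_t^\theta\,\|\,\bar q)\to I.\tag{C.1}$$
Suppose also that $\theta'\to\theta^*$ and $\|\vartheta-\vartheta'\|\ge e^{-\gamma t}$, where $0<\gamma<\lambda$. Lemma 3(b), applied to $\phi=q_j(V^*h)/\sqrt{\bar q_j}$ for each class $j$, gives
$$\mathbb E_\theta\frac{q_t^{\theta'}(z\mid X)}{\bar q(z\mid X)}=\sum_j\mathbb E\frac{q_{t,j}^\theta\,q_{t,j}^{\theta'}}{\bar q_j}\to\sum_j\mathbb E\bar q_j=1.\tag{C.2}$$
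For a given sample, write $L_\theta=\prod_iq_t^\theta(z_i\mid X_i)/\bar q(z_i\mid X_i)$.

**Lemma C.1.** If $\alpha I<p\lambda$, then $\liminf\mathcal M_{n,t}(\mathcal N)\ge I$ for every neighborhood $\mathcal N$ of $\theta^*$ in $\Theta$.

**Proof.** Choose $\alpha'>\alpha$ and $\gamma<\lambda$ with $\alpha'I<p\gamma$, and put $m=\lfloor\alpha't\rfloor$. Draw $\theta$ uniformly from a codebook $\mathcal C$.

Let $b_j$ be the Bayes excess risk based on $j$ examples. It is nonincreasing in $j$, and $b_0\le I+o(1)$ by (C.1). The Bayes rule is the posterior predictive distribution. With $L_\theta$ computed from $m$ examples, the chain rule gives
$$\sum_{j<m}b_j=\mathbb E\log\frac{L_\theta}{|\mathcal C|^{-1}L_\theta+T},\qquad T=\frac1{|\mathcal C|}\sum_{\theta'\ne\theta}L_{\theta'}.$$

By (C.1), $m^{-1}\log L_\theta\to I$ in probability. By (C.2), $\mathbb ET\le e^{o(m)}$. The ratio above is at least $\frac12\min\{|\mathcal C|,L_\theta/T\}$, and $|\mathcal C|\ge e^{mI}$ for large $t$. So its logarithm is at least $m(I-o_P(1))$. It is also always at least $-Cm$. Hence
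$$m(I-o(1))\le\sum_{j<m}b_j\le nb_0+(m-n)b_n.$$
Since $m-n$ is proportional to $t$, we get $b_n\ge I-o(1)$. The minimax risk is at least $b_n$. ∎

**Lemma C.2.** Let $n/t\to\alpha$ and $\varepsilon>0$. There are a neighborhood $\mathcal N$ of $\theta^*$ and a procedure that outputs at most $e^{\varepsilon t}$ predictors, with the following property. Uniformly in $\theta\in\mathcal N$, with probability tending to one, one of the predictors has excess risk at most
$$I\cdot\mathbf 1\{\alpha I\le p\lambda^+\}+\varepsilon.$$

**Proof.** If $\alpha I\le p\lambda^+$, output $\bar q$ and use (C.1).

Otherwise, choose $\gamma_1>\lambda^+$ and $0<\eta<\varepsilon$ with
$$p(\gamma_1-\lambda^+)<\varepsilon/3,\qquad p\gamma_1<\alpha(I-3\eta).$$
Take a maximal $e^{-\gamma_1t}$-separated set of $\vartheta$-components of $\mathcal N$, each with the readout $V^*$. This net has at most $Ce^{p\gamma_1t}$ points. Let $\theta^\circ$ be a net point whose $\vartheta$-component is nearest to that of the true $\theta$. By Lemma 2, its excess risk is at most $\eta/2$ when $\mathcal N$ is small and $t$ is large. If $\lambda\le0$, output the whole net.

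If $\lambda>0$, keep the net points $\theta'$ with $L_{\theta'}\ge e^{n(I-2\eta)}$, and output nothing if more than $e^{\varepsilon t}$ remain. For small $\mathcal N$ and large $t$, (C.1) gives
$$\frac1n\mathbb E_\theta\log L_{\theta^\circ}=\mathbb E\,\mathrm{KL}(q_t^\theta\|\bar q)-\mathbb E\,\mathrm{KL}(q_t^\theta\|q_t^{\theta^\circ})\ge I-\eta.$$
So $\theta^\circ$ is kept with probability tending to one.

Choose $\gamma_0\in(0,\lambda)$ with $p(\lambda-\gamma_0)<\varepsilon/3$. After shrinking $\mathcal N$, (C.2) gives $\mathbb E_\theta L_{\theta'}\le e^{n\eta}$ whenever $\|\vartheta'-\vartheta\|\ge e^{-\gamma_0t}$. The probability that any such point is kept is at most $Ce^{p\gamma_1t-n(I-3\eta)}\to0$. The other net points number at most $Ce^{p(\gamma_1-\gamma_0)t}$, which is at most $e^{\varepsilon t}$ for large $t$. ∎

**Proof of Theorem 4.** Lemma C.1 gives the lower bounds.

For the upper bound in (a), fix $\zeta\in(0,1)$ and put $\alpha'=(1-\zeta)\alpha$. Apply Lemma C.2 to the first $\lfloor(1-\zeta)n\rfloor$ examples, and cover $\Theta$ by finitely many of its neighborhoods. Combine their lists and add the uniform predictor. From these at most $C_\varepsilon e^{\varepsilon t}$ predictors, select the one with the smallest cross-entropy on the remaining examples. Hoeffding's inequality gives
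$$\limsup\mathcal M_{n,t}(\Theta)\le\sup\{I(\theta):\alpha'I(\theta)\le p\lambda(\vartheta)^+\}+\varepsilon+C\sqrt{\varepsilon/(\zeta\alpha)}.$$
The supremum is at most $\mathcal M(\alpha'')$ for every $\alpha''<\alpha'$. Let $\varepsilon\to0$ and then $\zeta\to0$, and use continuity at $\alpha$.

For (b), use the same estimator with the single neighborhood of $\theta^*$. If $\alpha>\alpha^*$, choose $\zeta$ so that $\alpha'>\alpha^*$. ∎

**Proof of Corollary 1.** The function $V\mapsto I(\vartheta,V)$ is continuous and vanishes at $V=0$, so its range on the ball is $[0,\bar I(\vartheta)]$. This gives the stated formula for $\mathcal M(\alpha)$, which is continuous in $\alpha$.

If $\vartheta^\circ$ attains $\lambda_\Theta>0$, then $\bar I(\vartheta^\circ)>0$ by Lemma 3(c). Take $\alpha_0=p\lambda_\Theta/\bar I(\vartheta^\circ)$. ∎

## Appendix D. Proof of Proposition 1

In this appendix, $c$ and $C$ are absolute constants.

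(a) Start the chain from $\pi$. Let $u_1=(1,\dots,1)^\top$ and $u_{s+1}=UD_su_s$. Let $\tau_s$ be the $(d/2)$-th largest of the numbers $|u_{s,j}|$. Condition on the past up to time $s-1$, and put $T=\sqrt g\,\tau_s$. We claim that
$$\mathbb E\log^+(T/|u_{s+1,i}|)\le C\qquad\text{for every }i.\tag{D.1}$$

Since $\|Uh_{s-1}\|^2\le g^2d$, there are $d/4$ indices $j$ with both $|u_{s,j}|\ge\tau_s$ and $|(Uh_{s-1})_j|\le2g$. Call them good. The preactivations $a_{s,j}$ are independent Gaussians of variance $g^2$, and
$$u_{s+1,i}=\frac g{\sqrt d}\sum_j\pm\,u_{s,j}\operatorname{sech}^2a_{s,j}.$$

For good $j$, the density of $a_{s,j}$ is at least $c/g$ on $[0,1]$. So the law of $\operatorname{sech}^2a_{s,j}$ is a mixture that gives weight $c/g$ to the uniform law on $[1/2,1]$. Except on an event of probability $e^{-cd/g}$, at least $cd/g$ good terms are drawn from this uniform component.

Given the mixture choices, the sum of these terms is then log-concave with variance at least $cT^2$. A log-concave density is at most the reciprocal of its standard deviation. Thus $u_{s+1,i}$ has conditional density at most $C/T$, and this event contributes at most $C$ to (D.1).

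For the exceptional event, fix a good $j$ and write $a=a_{s,j}$. The condition $|\operatorname{sech}^2a-y|\le e^{-r}$ confines $\tanh|a|$ to an interval of length at most $\sqrt2e^{-r/2}$. Since $\tanh'a\ge e^{-r/4}$ for $|a|\le r/8$, every $y$ satisfies
$$\mathbb P(|\operatorname{sech}^2a-y|\le e^{-r})\le\mathbb P(|a|>r/8)+2e^{-r/4}.$$
Conditioning on the other coordinates shows that $\log^+(T/|u_{s+1,i}|)$ has $L_2$ norm at most $C(g+\log d)$. By Cauchy–Schwarz, the exceptional event contributes at most $C(g+\log d)e^{-cd/g}$. This is bounded because $d\ge g^2$, which proves (D.1).

At least $d/2$ coordinates satisfy $|u_{s+1,i}|\le\tau_{s+1}$. Therefore
$$\log\frac T{\tau_{s+1}}\le\frac2d\sum_i\log^+\frac T{|u_{s+1,i}|},$$
and $\mathbb E\log\tau_{s+1}\ge\mathbb E\log\tau_s+\frac12\log g-2C$. Since $\tau_{m+1}\le\|UJ_mU^{-1}u_1\|\le\sqrt d\,\|J_m\|_\sigma$, part (a) follows.

(b) For $U=gI_d$, the matrix $J_m$ is diagonal. For every $b$ and a standard Gaussian $x$,
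$$\mathbb E\big[g\operatorname{sech}^2(b+gx)\big]\le\frac1{\sqrt{2\pi}}\int\operatorname{sech}^2a\,da=\sqrt{2/\pi}.$$
Hence $\sup_{h_0}\mathbb E\|J_m\|_\sigma\le d(2/\pi)^{m/2}<1$ for some $m$. By continuity, the strict inequality persists for $U$ near $gI_d$. Then (A.1) and Jensen's inequality give $\lambda<0$.

Suitable matrices $O$ exist: take $O=\exp(\varepsilon A)$, where $A$ is antisymmetric with nonzero off-diagonal entries and $\varepsilon$ is small. ∎
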